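\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\var}{\operatorname{var}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title[Stable ptychography from dark pixels]{Stable Ptychographic Imaging from Dark Pixels with One Random Lens and Polylogarithmic Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that the dark pixels of ptychographic diffraction patterns determine the object stably, through one eigenvector computation. An $n\times n$ periodic object is raster scanned by a single known $m\times m$ Gaussian random lens, and each pixel is illuminated at least $(\log n)^A$ times. The results hold with probability close to one for each fixed bounded object that has no nearly opaque region comparable in size to the lens. We prove that the linear equations given by the zeros of the patterns are, up to logarithmic factors, as well conditioned as the Laplacian of the scan. It follows that truncation phase synchronization, introduced as an initial guess, recovers the object from one bit per pixel of a sufficiently fine detector, with error $O(\epsilon n/m)$ under small amplitude noise of size $\epsilon$. A variant needs only twofold oversampling. Both error bounds are minimax optimal for bounded noise, up to logarithmic factors.\newline\newline
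{\em Keywords: phase retrieval, ptychography, phase synchronization, speckle zeros, matrix concentration}
\end{abstract}

\maketitle

\section{Introduction}

A detector placed far behind a coherently illuminated specimen records the intensity of the scattered wave and loses its phase. Ptychography makes up for this loss by redundancy. A small beam is moved across the specimen, and a diffraction pattern is recorded at each of many overlapping positions. The method is now standard in X-ray and electron microscopy. The usual reconstruction algorithms are iterative and nonconvex, and their guarantees are mostly local; see \cite{CF}.

To start these iterations, Marchesini, Tu and Wu \cite{MTW} proposed \emph{truncation phase synchronization} (t-PS). One marks the detector pixels whose amplitude lies below a threshold, and computes, as an eigenvector, the object that sends the smallest share of its light to those pixels. They found that this step alone gives good images, especially with a randomized lens, and left its analysis open. See \cite{Pelz,VDG} for later uses of spectral initialization in ptychography.

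The closest theoretical work is that of Chen, Fannjiang and Liu \cite{CFL}, who call the same construction the null initialization. For a measurement matrix with independent Gaussian entries, they proved that its error tends to zero as the number of measurements per unknown grows. They left the Fourier case open. For coded diffraction there are guarantees for convex programs \cite{CLS,HL} and for one-bit spectral estimates \cite{Mroueh}, but these use many independent masks, whereas a microscope has one lens. Wigner distribution deconvolution \cite{RB} and its relatives \cite{IPSV,PMVI} solve a linear problem for products of pixel values. The error bounds of \cite{IPSV,PMVI} rely on a scan at the pixel pitch or on band limitation.

Our starting point is that a two-dimensional speckle pattern has true zeros, about as many as it has speckles \cite{BD}. At a zero no phase is missing, so each zero gives an exact linear equation for the object. Zeros have long been used in signal recovery \cite{CO,WY}, and their statistics for windowed Fourier transforms are studied in \cite{HKR}. The question addressed here is whether these equations are well conditioned. The difficulty is that one random lens determines both the positions of the zeros and the coefficients of the equations, in all frames at once.

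We obtain two main results. Both assume a periodic raster scan, one known lens with independent Gaussian entries, overlap at least a fixed power of $\log n$, and a fixed bounded object without large nearly opaque regions (Assumption \ref{ass}). The object may have arbitrary phases and may vanish at many pixels.

First, Theorem \ref{thm:main} shows that, with high probability, the sum of squares of the equations at the zeros dominates the connection Laplacian of the scan. The constant does not depend on the size of the lens or of the object. The zeros near any fixed part of the detector, of relative area bounded below, already suffice. The main tool is a concentration inequality for nonlinear functions of the data that requires no independence between frames (Lemma \ref{lem:conc}).

Second, we deduce that t-PS is itself a stable reconstruction method. For small $\epsilon$, on a detector oversampled by a factor of order $1/\epsilon$, it has error $O(\epsilon n/m)$ with probability close to one. This holds under arbitrary amplitude noise of size $\epsilon/4$ and unknown gains in $[2/3,3/2]$ (Theorem \ref{thm:tps}). With twofold oversampling, a variant is exact without noise and has error $O(\eta (n/m)\log^2m)$ under small intensity noise $\eta$ (Theorem \ref{thm:two}). No algorithm improves either bound by more than logarithmic factors (Proposition \ref{prop:lower}). A weighted version recovers each window, up to a scalar, without the factor $n/m$.

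We also treat the unoversampled detector of \cite{MTW}, at the larger overlap $(\log n/\epsilon)^A$. There the t-PS eigenvector is accurate when the threshold $\epsilon$ is much smaller than $m/n$. When $\epsilon$ is much larger, it can localize even without noise (Theorem \ref{thm:coarse}).

Section \ref{sec:setup} describes the model. Section \ref{sec:dark} proves the stability of the equations at the zeros, and Section \ref{sec:tps} applies it to phase synchronization. Section \ref{sec:concl} lists the limitations and some open questions.

\section{Background and notations}\label{sec:setup}

\subsection{Notation}
Let $\Lambda=(\ZZ/n\ZZ)^2$ and $S=\{0,\dots,m-1\}^2$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|h\|_U$ for the norm of $h$ restricted to $U$, and $\delta_p$ for a coordinate vector. We identify $\CC$ with $\RR^2$, so the differential $Df$ of $f:\RR^2\to\CC$ is a real $2\times2$ matrix.

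The letters $c,C$ denote positive constants that depend only on the parameter $\kappa\ge1$ below, and $\asymp$ denotes equality up to such constants. The exponent $A$ is a sufficiently large absolute constant. Throughout, $n\ge n_0(\kappa)$.

\subsection{The mathematical framework}
The scan points $x_1,\dots,x_K$ are the points of $\Lambda$ whose coordinates are multiples of a step $\Delta$. The $k$-th window is $\Lambda_k=x_k+S$. Under the assumption below, every pixel lies in exactly $L=(m/\Delta)^2$ windows, and we call $L$ the \emph{overlap}. We tile $\Lambda$ by a square grid of \emph{blocks} of side $m/4$, with a corner at the origin.

\begin{assumption}\label{ass}
The scan, the lens and the object satisfy the following conditions.
\begin{enumerate}
\item $4\Delta$ divides $m$, $m$ divides $n$, $n\ge3m$, and $L\ge(\log n)^A$.
\item The lens $\omega\in\CC^S$ is known. Its entries are independent circular complex Gaussians with $\EE|\omega(r)|^2=1$.
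\item The object $\psi\in\CC^\Lambda$ is deterministic, $|\psi|\le1$, and the mean of $|\psi|^2$ on every block is at least $1/\kappa$.
\end{enumerate}
\end{assumption}

This assumption is in force in all statements. Note that $L\le m^2$, so $m$ is large. A window contains at least nine blocks, and hence
\[
s_k:=m^{-2}\|\psi\|_{\Lambda_k}^2\in[1/(2\kappa),1].
\]

We take the detector to be $\TT=(\RR/2\pi m\ZZ)^2$, so that a speckle has size of order one. The wave diffracted by $h\in\CC^\Lambda$ and the measured amplitude are
\[
F_kh(t)=\frac1m\sum_{r\in S}\omega(r)h(x_k+r)e^{it\cdot r/m},\qquad a_k=|F_k\psi|.
\]
For $M\ge m$, let $\TT_M\subset\TT$ be the uniform $M\times M$ grid through the origin, and put $\TT_\infty=\TT$. Let $\mu_M$ be the uniform probability measure on $\TT_M$. The detector in \cite{MTW} has $M=m$.

The distance of $h$ from the multiples of $\psi$ is measured locally by
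\[
v(h;U)=\min_{\lambda\in\CC}\|h-\lambda\psi\|_U^2,\qquad v_k(h)=v(h;\Lambda_k).
\]
To treat the whole object and a single location together, we allow two kinds of \emph{weight} $w$ on $\Lambda$, each with an associated number $R_w$:
\begin{itemize}
\item the global weight $w\equiv1$, with $R_w=n/m$;
\item the local weights $w(p)=\exp(-|p-p_0|_1/m)$, with $R_w=1$. Here $p_0\in\Lambda$, and $|\cdot|_1$ is the periodic $\ell^1$ distance.
\end{itemize}
Put $w_k=w(x_k)$, $\|h\|_w^2=\sum_pw(p)|h(p)|^2$, and
\[
d_w(h,\psi)=\min_{\lambda\in\CC}\frac{\|h-\lambda\psi\|_w}{\|h\|_w},\qquad
N_w(h)=m^2\sum_kw_k\int|F_kh|^2\,d\mu_M .
\]
Thus $d_w$ is the sine of the angle between $h$ and $\psi$. For a local weight it bounds, up to a constant, the relative error of the best multiple of $h$ on the windows containing $p_0$. By Parseval's identity, $N_w$ does not depend on $M$.

Finally, we partition the frames into \emph{patches}. A patch $P$ consists of the $L$ frames whose scan points lie in a square $my+[0,m)^2$, $y\in\ZZ^2$. Their windows lie in $\Lambda_P=my+[0,2m)^2$. A weight varies by at most a constant factor on $\Lambda_P$, and we put $w_P=w(my)$.

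\section{The dark points and their stability result}\label{sec:dark}

\subsection{The dark point equations}
Fix a deterministic measurable set $W\subset\TT$ with $\mu_\infty(W)\ge1/\kappa$. It models the usable part of the detector, and the reader may take $W=\TT$.

\begin{defn}[Regular dark points]
A point $t\in\TT$ is a \emph{regular dark point} of frame $k$ if $a_k(t)=0$ and both singular values of $DF_k\psi(t)$ lie in $[1/2,5/2]$. Let $\cZ_k$ be the set of regular dark points within distance $1$ of $W$, and put
\[
Q_k(h)=\sum_{t\in\cZ_k}|F_kh(t)|^2 .
\]
\end{defn}

At a zero, the Hessian of $a_k^2$ is $2(DF_k\psi)^TDF_k\psi$. The form $Q_k$ is therefore determined by the intensity and the lens. Clearly $Q_k(h-\lambda\psi)=Q_k(h)$ for all $\lambda\in\CC$. We shall bound $\sum_kQ_k$ from below.

\subsection{Fundamental results}
For a random matrix or operator $X$ and a number $a>0$, write $X\prec a$ if
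\[
(\EE\|X\|^s)^{1/s}\le C_0s^{C_0}a\qquad\text{for all }s\ge\log n,
\]
with an absolute constant $C_0$. The relation is compatible with products, by H\"older's inequality. It is also preserved by maxima over at most $n^{10}$ variables that satisfy it uniformly.

Let $\xi$ be an independent copy of $\omega$. We use the following standard facts.
\begin{enumerate}
\item[(G1)] If a scalar function $X(\omega)$ is $a$-Lipschitz, then $X-\EE X\prec a$. If $X$ is a polynomial of degree at most two in $\omega,\bar\omega$, then $X\prec(\EE|X|^2)^{1/2}$. These are Gaussian concentration \cite{Pisier} and hypercontractivity \cite{Janson}.
\item[(G2)] If $X(\omega)$ is a $C^1$ matrix function whose derivative grows at most polynomially, then for $s\ge1$
\[
\EE\|X-\EE X\|^s\le(\pi/2)^s\,\EE\|DX(\omega)[\xi]\|^s.
\]
This is the Maurey--Pisier inequality \cite[Theorem 2.2]{Pisier}.
\item[(G3)] Let $X'$ be a square matrix of size at most $n^2$ that is real linear in $\xi$, and put $\var(X')=\|\EE_\xi X'^*X'\|+\|\EE_\xi X'X'^*\|$. Then for $s\ge\log n$
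\[
(\EE_\xi\|X'\|^s)^{1/s}\le C_0\sqrt{s\var(X')}.
\]
This follows from the noncommutative Khintchine inequality \cite{LP}.
\end{enumerate}
Applying (G3) conditionally on $\omega$ inside (G2) gives the next lemma. This route to matrix concentration is known; see \cite{HT} for related inequalities.

\begin{lemma}\label{lem:tool}
Let $X$ be as in (G2), of size at most $n^2$. Suppose that $DX(\omega)[\xi]$ is a sum of a bounded number of terms $X'$, each real linear in $\xi$, with $\var(X')\prec a^2$. Then $X-\EE X\prec a$.
\end{lemma}

We also use Bernstein's inequality for trigonometric polynomials \cite{Zygmund}, and the following consequence of B\'ezout's theorem.
\begin{enumerate}
\item[(B)] Two real trigonometric polynomials on $\TT$, of degree less than $m$ in each of $t_1/m$ and $t_2/m$, have at most $16m^2$ common zeros with nonzero Jacobian.
\end{enumerate}
Indeed, such zeros are isolated common zeros of two polynomials of total degree less than $4m$ in $e^{it_1/m}$ and $e^{it_2/m}$.

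\subsection{Some quantities and basic properties}
Let $y\in\CC^S$ be deterministic with $|y|\le1$. With probability at least $1-n^{-10}$,
\begin{equation}\label{eq:sup}
\sup_t\Big|\frac1m\sum_r\omega(r)y(r)e^{it\cdot r/m}\Big|\le C\sqrt{\log n}.
\end{equation}
To see this, note that each value is Gaussian with variance at most one. By Bernstein's inequality, the supremum is at most twice the maximum over a grid of $Cm^2$ points.

Put $\ell=20\log n$. Let $\Omega_0$ be the event that, for all $k$, $t$ and $p$,
\begin{gather*}
\|\omega\|_\infty^2\le\ell,\qquad a_k(t)+\|D^2F_k\psi(t)\|\le C\sqrt{\log n}\le\ell,\\
\Big|\sum_{k:\,p\in\Lambda_k}|\omega(p-x_k)|^2-L\Big|\le\frac{L}{\log n}.
\end{gather*}
The last sum consists of $L$ independent exponential variables. Their tail bounds and \eqref{eq:sup} give $\mathbb P(\Omega_0)\ge1-n^{-3}$. On $\Omega_0$,
\begin{equation}\label{eq:norm}
N_w(h)\asymp L\|h\|_w^2\asymp\sum_kw_k\|h\|_{\Lambda_k}^2,\qquad N_w(\psi)\asymp m^2\sum_kw_k .
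\end{equation}

\begin{lemma}\label{lem:geom}
On $\Omega_0$ the following hold for every $k$.
\begin{enumerate}
\item[(a)] If $t$ is a regular dark point and $|u-t|\le1/(2\ell)$, then $|u-t|/4\le a_k(u)\le3|u-t|$. In particular, $\cZ_k$ is $1/(2\ell)$-separated.
\item[(b)] If $a_k(u)\le1/(4\ell)$ and the singular values of $DF_k\psi(u)$ lie in $[1,2]$, then there is a regular dark point within distance $2a_k(u)$ of $u$.
\item[(c)] For every $h$,
\[
\sum_{t\in\cZ_k}\ \sup_{|u-t|\le1}\big(|F_kh(u)|^2+\|DF_kh(u)\|^2\big)\le C\ell^3\|h\|_{\Lambda_k}^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $f=F_k\psi$. Part (a) is Taylor's formula, whose remainder is at most $\ell|u-t|^2/2\le|u-t|/4$.

For (b), we have $\|Df(u+z)-Df(u)\|\le1/2$ on the disc $|z|\le2a_k(u)$. The map $z\mapsto z-Df(u)^{-1}f(u+z)$ is thus $\frac12$-Lipschitz there, and it moves the origin by at most $a_k(u)$. It maps the disc into itself and has a fixed point. This gives a zero of $f$ at which the singular values lie in $[1/2,5/2]$.

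For (c), the Sobolev inequality bounds each summand by a constant times $\sum_{|\alpha|\le3}\int_{|u-t|\le2}|\partial^\alpha F_kh|^2du$. By (a), each point of $\TT$ lies in at most $C\ell^2$ of these discs. By Parseval's identity, $\int_\TT|\partial^\alpha F_kh|^2du\le4\pi^2\ell\|h\|_{\Lambda_k}^2$.
\end{proof}

The next lemma is deterministic. It describes how overlapping windows synchronize.

\begin{lemma}\label{lem:graph}
For every $h$ and every weight $w$,
\[
\sum_Pw_P\,v(h;\Lambda_P)\le\frac CL\sum_kw_kv_k(h),\qquad
\min_\lambda\|h-\lambda\psi\|_w^2\le\frac{CR_w^2}{L}\sum_kw_kv_k(h).
\]
\end{lemma}

\begin{proof}
For a block $B$, let $\lambda_B$ attain $v(h;B)$, and let $w_B$ be the weight at its corner. Then
\begin{equation}\label{eq:pyth}
\|h-\lambda\psi\|_B^2=v(h;B)+|\lambda-\lambda_B|^2\|\psi\|_B^2,\qquad\|\psi\|_B^2\asymp m^2.
\end{equation}
Write $B\sim B'$ for blocks with a common side. If both lie in $\Lambda_k$, then \eqref{eq:pyth} gives
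\[
v(h;B)+v(h;B')+m^2|\lambda_B-\lambda_{B'}|^2\le Cv_k(h).
\]
Each such pair lies in at least $L/4$ windows, and each window contains at most $32$ pairs. Hence
\[
\sum_Bw_Bv(h;B)+m^2\sum_{B\sim B'}w_B|\lambda_B-\lambda_{B'}|^2\le\frac CL\sum_kw_kv_k(h).
\]
The first claim follows from \eqref{eq:pyth}, because $\Lambda_P$ is an $8\times8$ array of blocks. The second follows from \eqref{eq:pyth} and the Poincar\'e inequality
\[
\min_\lambda\sum_Bw_B|\lambda_B-\lambda|^2\le CR_w^2\sum_{B\sim B'}w_B|\lambda_B-\lambda_{B'}|^2 .
\]
Since $w_B$ is a product weight, it suffices by tensorization to check this inequality on a cycle of length $4n/m$. For the global weight it is the usual spectral gap of the cycle. A local weight is comparable to $e^{-|j|/4}$ after a translation. For $j\ge1$,
\[
e^{-j/8}|\lambda_j-\lambda_0|\le\sum_{q=1}^je^{-(j-q)/8}\,e^{-q/8}|\lambda_q-\lambda_{q-1}|,
\]
and Young's convolution inequality gives the claim. Negative $j$ are treated in the same way.
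\end{proof}

\subsection{Concentration with a single lens}
Put
\[
G_k=(F_k\psi,\ \partial_1F_k\psi,\ \partial_2F_k\psi):\TT\to\CC^3 .
\]
The law of $\omega$ is invariant under $\omega(r)\mapsto e^{it\cdot r/m}\omega(r)$. Hence the joint law of $G_k(t)$ and $F_kh(t)$ does not depend on $t$.

\begin{lemma}\label{lem:conc}
Let $m\le M\le\infty$, and let $\chi:\TT_M\to[0,1]$ be deterministic and measurable. Let $\theta:\CC^3\to[0,1]$ be smooth, even and $b$-Lipschitz, with $b\ge1$. For a patch $P$, define the Hermitian matrix $H$ on $\CC^{\Lambda_P}$ by
\[
h^*Hh=m^2\sum_{k\in P}\int\chi\,\theta(G_k)\,|F_kh|^2\,d\mu_M .
\]
Then $H-\EE H\prec bL^{3/4}$. In particular, there is an absolute constant $A_0$ such that, with probability at least $1-n^{-10}$,
\[
\|H-\EE H\|\le bL^{3/4}(\log n)^{A_0}.
\]
\end{lemma}

\begin{proof}
Regard $\Lambda_P$ as a subset of $\ZZ^2$, and extend functions on $S$ by zero to $\ZZ^2$. The space $\bigoplus_{k\in P}L^2(\mu_M)$ has an orthonormal basis $e_{k,r}$, where $e_{k,r}$ is the function $e^{it\cdot r/m}$ in the $k$-th summand. The index $r\in\ZZ^2$ is taken modulo $M$ when $M$ is finite. For $\zeta\in\CC^S$ define
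\[
V(\zeta)h=\sum_{k\in P}\sum_{r\in S}\zeta(r)h(x_k+r)e_{k,r},\qquad V=V(\omega),\quad V_j=V(\delta_j).
\]
Each $V_j$, $j\in S$, is a partial isometry sending $\delta_{x_k+j}$ to $e_{k,j}$. Therefore
\begin{equation}\label{eq:V}
\|V\|^2\le L\|\omega\|_\infty^2\prec L,\qquad\sum_jV_jV_j^*\le I,\qquad\sum_jV_j^*V_j\le LI.
\end{equation}
Let $\sigma$ be multiplication by $\sigma_k=\chi\theta(G_k)$ in the $k$-th summand. Then $H=V^*\sigma V$. We apply Lemma \ref{lem:tool} twice, first to $B_j=V^*\sigma V_j$ and then to $H$.

\smallskip
\emph{Step 1: the derivative of $\sigma$.}
By the chain rule, $D\sigma[\xi]$ is a sum of six terms of the form $\tau Y$ or $\tau Y^*$. Here $\tau$ is a multiplication operator depending only on $\omega$, with $\|\tau\|\le b$. The operator $Y$ is multiplication, in the $k$-th summand, by
\[
\frac1m\sum_{q\in S}\xi(q)y_k(q)e^{it\cdot q/m},
\]
where the $y_k$ are deterministic and $|y_k|\le1$. Put $\cM(\zeta)=\EE_\xi\,YV(\zeta)V(\zeta)^*Y^*$. For $r\in S$ we have
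\[
V(\zeta)V(\zeta)^*e_{l,r}=\sum_k\zeta(r+x_l-x_k)\overline{\zeta(r)}\,e_{k,r+x_l-x_k},
\]
and the other basis vectors are annihilated. It follows that
\begin{gather*}
\cM(\zeta)e_{l,u}=\sum_k\gamma_{kl}(u)\,e_{k,u+x_l-x_k},\\
\gamma_{kl}(u)=\frac1{m^2}\sum_{\substack{q,r\in S\\ q+r\equiv u}}y_k(q)\overline{y_l(q)}\,\zeta(r+x_l-x_k)\overline{\zeta(r)} .
\end{gather*}
Each $r$ occurs at most once in this sum, and the sum is empty for all but $4m^2$ values of $u$. The $(k,l)$ block of $\cM(\zeta)$ is a weighted shift, of norm $\max_u|\gamma_{kl}(u)|$.

For $\zeta=\delta_j$, only the diagonal blocks are nonzero, and $|\gamma_{kk}(u)|\le m^{-2}$. For $\zeta=\omega$, we have $|\gamma_{kk}(u)|\le\|\omega\|_\infty^2\prec1$. If $k\ne l$, the nonzero variables $\omega(r+x_l-x_k)\overline{\omega(r)}$ are orthonormal as $r$ varies. Hence $\EE|\gamma_{kl}(u)|^2\le m^{-2}$, and $\gamma_{kl}(u)\prec1/m$ by (G1). The Schur test on the blocks gives
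\begin{equation}\label{eq:M}
\|\cM(\delta_j)\|\le m^{-2},\qquad\cM(\omega)\prec1+L/m\le2\sqrt L .
\end{equation}
Exchanging $Y$ and $Y^*$ conjugates the $y_k$ and replaces $q+r$ by $r-q$. The resulting operator $\cM'(\zeta)$ thus also satisfies \eqref{eq:M}.

Let $X'=V(\zeta)^*\tau YV(\zeta')$. Since $\tau$ and $Y$ commute,
\[
\var(X')\le b^2\big(\|V(\zeta)\|^2\|\cM(\zeta')\|+\|V(\zeta')\|^2\|\cM'(\zeta)\|\big).
\]
By \eqref{eq:V}, \eqref{eq:M} and $L\le m^2$, we conclude that
\begin{equation}\label{eq:step1}
\var(V^*\tau YV_j)\prec b^2L^{1/2},\qquad\var(V^*\tau YV)\prec b^2L^{3/2}.
\end{equation}
The same bounds hold with $Y^*$ in place of $Y$.

\smallskip
\emph{Step 2: the matrices $B_j$.}
Since $\theta$ is even, $B_j$ is an odd function of $\omega$, and so $\EE B_j=0$. Its derivative is $V^*D\sigma[\xi]V_j+X'$, where
\[
X'=\sum_{q\in S}\overline{\xi(q)}\,V_q^*\sigma V_j .
\]
By \eqref{eq:V}, $\EE_\xi X'^*X'\le I$. Let $\widehat\sigma_k$ denote the Fourier coefficients of $\sigma_k$ with respect to $\mu_M$. The matrix $V_q^*\sigma V_j$ sends $\delta_{x_k+j}$ to $\widehat\sigma_k(q-j)\delta_{x_k+q}$ and annihilates the other coordinate vectors. Hence $\EE_\xi X'X'^*$ is diagonal, and its entry at $p$ is
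\begin{equation}\label{eq:diag}
\sum_{k\in P:\,p\in\Lambda_k}|\widehat\sigma_k(p-x_k-j)|^2 .
\end{equation}
The law of $G_k(t)$ does not depend on $t$, so $|\EE\widehat\sigma_k(u)|\le|\widehat\chi(u)|$. By Parseval's identity, $\widehat\sigma_k(u)$ is a $\sqrt3\,b/m$-Lipschitz function of $\omega$. Thus $\widehat\sigma_k(u)-\EE\widehat\sigma_k(u)\prec b/m$. The arguments $p-x_k-j$ in \eqref{eq:diag} are distinct modulo $M$, and $\sum_u|\widehat\chi(u)|^2\le1$. Therefore
\[
\var(X')\prec1+Lb^2/m^2\le2b^2 .
\]
Together with \eqref{eq:step1} and Lemma \ref{lem:tool}, this gives $\max_j\|B_j\|\prec bL^{1/4}$.

\smallskip
\emph{Step 3: the matrix $H$.}
We have $DH[\xi]=X'+X'^*+V^*D\sigma[\xi]V$, where now $X'=\sum_j\overline{\xi(j)}B_j^*$. Using \eqref{eq:V} and $B_j=B_jV_j^*V_j$, we find
\begin{align*}
\EE_\xi X'^*X'&=V^*\sigma\Big(\sum_jV_jV_j^*\Big)\sigma V\le\|V\|^2I,\\
\EE_\xi X'X'^*&=\sum_jB_j^*B_j\le L\max_j\|B_j\|^2I .
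\end{align*}
So $\var(X')\prec b^2L^{3/2}$. With \eqref{eq:step1} and Lemma \ref{lem:tool}, this proves $H-\EE H\prec bL^{3/4}$. The tail bound is Markov's inequality with $s=10\log n$.
\end{proof}

\subsection{Stability of the dark point equations}
We now choose a function $\theta$ that detects regular dark points. Fix smooth even functions $\theta_0:\CC\to[0,1]$ and $\theta_1:\CC^2\to[0,1]$ as follows. The function $\theta_0$ equals $1$ on $|g|\le1/2$ and vanishes on $|g|\ge1$. The function $\theta_1$ equals $1$ on a nonempty open set, and vanishes unless the real matrix with columns $g_1,g_2$ has both singular values in $[1,2]$. Put
\[
\epsilon_1=\ell^{-2},\qquad\theta(g_0,g_1,g_2)=\theta_0(g_0/\epsilon_1)\,\theta_1(g_1,g_2).
\]

\begin{lemma}\label{lem:mean}
For all deterministic $h$, $k$ and $t$,
\[
m^2\,\EE\big[\theta(G_k(t))|F_kh(t)|^2\big]\ge c\,\epsilon_1^2v_k(h).
\]
\end{lemma}

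\begin{proof}
Write $G_k(t)=(g_0,g_1,g_2)$. For a unit vector $z\in\CC^3$,
\[
\EE|z_0g_0+z_1g_1+z_2g_2|^2=\frac1{m^2}\sum_r|\psi(x_k+r)|^2\Big|z_0+\frac{iz_1r_1+iz_2r_2}{m}\Big|^2 .
\]
Let $\gamma=1/(64\kappa)$. If $|z_1|,|z_2|\le1/4$, the affine function on the right has modulus greater than $\gamma$ everywhere on $S$. Otherwise its modulus is at most $\gamma$ at no more than $8\gamma m+1$ points of each row, or of each column. Since $s_k\ge1/(2\kappa)$, $|\psi|\le1$ and $m$ is large, the sum is at least $\gamma^2/(4\kappa)$. The covariance of $G_k(t)$ therefore lies between $cI$ and $3I$.

Condition on a value of $g_0$ with $|g_0|\le\epsilon_1/2$. The conditional density of $(g_1,g_2)$ is bounded below on bounded sets, so $\theta=1$ with conditional probability at least some $c_1>0$. The variable $F_kh(t)$ is conditionally complex Gaussian, with variance
\[
\min_\lambda\EE|F_kh(t)-\lambda g_0|^2=v_k(h)/m^2 .
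\]
Bounding its density shows that $m^2|F_kh(t)|^2<c_1v_k(h)/2$ has conditional probability at most $c_1/2$. The conditional expectation of $m^2\theta|F_kh(t)|^2$ is thus at least $c_1^2v_k(h)/4$. Finally, $\mathbb P(|g_0|\le\epsilon_1/2)\ge c\epsilon_1^2$.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, there is an event $\Omega\subset\Omega_0$ of probability at least $1-1/n$ on which, for all $h\in\CC^\Lambda$ and all weights $w$,
\begin{equation}\label{eq:main}
c\sum_kw_kv_k(h)\le\sum_kw_kQ_k(h)\le C(\log n)^3\sum_kw_kv_k(h).
\end{equation}
In particular, on $\Omega$,
\[
\sum_k\sum_{t\in\cZ_k}|F_kh(t)|^2\ge cL\,\frac{m^2}{n^2}\min_{\lambda\in\CC}\|h-\lambda\psi\|^2 .
\]
\end{theorem}

\begin{proof}
The upper bound is Lemma \ref{lem:geom}(c), applied in each frame to $h-\lambda\psi$ with the best $\lambda$.

For the lower bound, let $H_P$ be the matrix of Lemma \ref{lem:conc} with $M=\infty$, $\chi=\mathbf 1_W$ and the above $\theta$. Here $b\le C\ell^2$. Let $\Omega$ be the event that $\Omega_0$ holds and
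\[
\|H_P-\EE H_P\|\le\epsilon_1^2L/\ell\qquad\text{for all }P.
\]
If $A$ is large, Lemma \ref{lem:conc} and a union bound give $\mathbb P(\Omega)\ge1-1/n$. On $\Omega$, Lemma \ref{lem:mean} yields
\[
h^*H_Ph\ge\epsilon_1^2\Big(c\sum_{k\in P}v_k(h)-\frac L\ell\|h\|_{\Lambda_P}^2\Big).
\]
By Lemma \ref{lem:geom}(b), $\chi\theta(G_k)$ vanishes outside the discs of radius $2\epsilon_1$ about the points of $\cZ_k$. On each disc we compare $F_kh$ with its value at the center. Since $m^2d\mu_\infty=dt/(4\pi^2)$, Lemma \ref{lem:geom}(c) gives
\[
h^*H_Ph\le C\epsilon_1^2\Big(\sum_{k\in P}Q_k(h)+\epsilon_1^2\ell^3L\|h\|_{\Lambda_P}^2\Big).
\]
Note that $\epsilon_1^2\ell^3=1/\ell$. We combine the two estimates and apply them to $h-\lambda\psi$, which changes neither $Q_k$ nor $v_k$. Minimizing over $\lambda$, we obtain
\[
\sum_{k\in P}Q_k(h)\ge c\sum_{k\in P}v_k(h)-\frac{CL}{\ell}\,v(h;\Lambda_P).
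\]
Multiply by $w_P$ and sum over $P$. By Lemma \ref{lem:graph}, the error terms add up to at most $(C/\ell)\sum_kw_kv_k(h)$, and they are absorbed for $n\ge n_0(\kappa)$. This proves \eqref{eq:main}. The last claim follows from the second part of Lemma \ref{lem:graph}.
\end{proof}

\begin{remark}
By Lagrange's identity,
\[
v_k(h)=\frac1{2\|\psi\|_{\Lambda_k}^2}\sum_{p,p'\in\Lambda_k}|\psi(p')h(p)-\psi(p)h(p')|^2 .
\]
If $\psi$ does not vanish, $\sum_kv_k$ is therefore a graph connection Laplacian in the variable $h/|\psi|$. Its edges join pixels that share a window, and its connection consists of the true phase differences of the object. Theorem \ref{thm:main} says that the dark points supply an equivalent form without any knowledge of those phases.
\end{remark}

\section{Dark pixels and phase synchronization}\label{sec:tps}

\subsection{Approximate dark points}
In practice the dark points are known only approximately. The following lemma covers both of the ways in which we shall locate them.

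\begin{lemma}\label{lem:approx}
Assume that $\Omega$ holds, and let $0<\rho\le\ell^{-2}$. Let $\nu_k$ be finite positive measures on $\TT$ that give mass at least $1$ to the closed disc of radius $\rho$ about each point of $\cZ_k$. If $h\neq0$ minimizes $\sum_kw_k\int|F_kh|^2d\nu_k\big/N_w(h)$, then
\[
d_w(h,\psi)^2\le CR_w^2\Big(\rho^2+\frac{\sum_kw_k\int a_k^2\,d\nu_k}{m^2\sum_kw_k}\Big).
\]
\end{lemma}

\begin{proof}
On $\Lambda_k$, decompose $h=\lambda_k\psi+h_k$ orthogonally. Then $\|h_k\|^2=v_k(h)$ and $m^2|\lambda_k|^2\le C\|h\|_{\Lambda_k}^2$. For $t\in\cZ_k$ and $|u-t|\le\rho$,
\[
F_kh(t)=F_kh(u)-\lambda_kF_k\psi(u)+\big(F_kh_k(t)-F_kh_k(u)\big).
\]
By Lemma \ref{lem:geom}(a), $a_k(u)\le3\rho$ and the discs are disjoint. By (B), there are at most $16m^2$ of them. Take squared moduli, average over each disc with respect to $\nu_k$, and use Lemma \ref{lem:geom}(c). This gives
\[
Q_k(h)\le3\int|F_kh|^2d\nu_k+C\rho^2\|h\|_{\Lambda_k}^2+C\rho^2\ell^3v_k(h).
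\]
Sum with the weights $w_k$. Since $\rho^2\ell^3\le1/\ell$, Theorem \ref{thm:main} and \eqref{eq:norm} give
\[
\sum_kw_kv_k(h)\le C\sum_kw_k\int|F_kh|^2d\nu_k+C\rho^2L\|h\|_w^2 .
\]
By minimality, the sum on the right is at most $\big(N_w(h)/N_w(\psi)\big)\sum_kw_k\int a_k^2d\nu_k$. The claim follows from \eqref{eq:norm} and Lemma \ref{lem:graph}.
\end{proof}

\subsection{Truncation phase synchronization}

\begin{defn}[t-PS vector]
Let $D=(D_k)$, with $D_k\subset\TT_M$, be the sets of pixels marked as dark. A \emph{t-PS vector} for $D$ and $w$ is a minimizer $h\neq0$ of $E_{D,w}(h)/N_w(h)$, where
\[
E_{D,w}(h)=m^2\sum_kw_k\int_{D_k}|F_kh|^2\,d\mu_M .
\]
We call $D$ \emph{$\epsilon$-accurate} if, for every $k$,
\[
\{t\in\TT_M:\ a_k(t)\le\epsilon/2,\ \operatorname{dist}(t,W)\le2\}\subset D_k\subset\{a_k\le2\epsilon\}.
\]
\end{defn}

For $w\equiv1$ this is the eigenvector problem of \cite{MTW}. Indeed, let $\Pi$ be the orthogonal projection onto the range of $F=(F_k)_k$, and let $T$ delete the dark pixels. Then $Fh$ is a top eigenvector of $\Pi T\Pi$, and $TFh$ is a top eigenvector of $T\Pi T$.

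Suppose that the detector reports $\tilde a=ga+e$. Let the gain $g\in[2/3,3/2]$ and the noise $e\in[-\epsilon/4,\epsilon/4]$ vary arbitrarily with the pixel and the frame. Then the sets $\{\tilde a_k\le\epsilon\}$ are $\epsilon$-accurate.

\begin{theorem}\label{thm:tps}
Under Assumption \ref{ass}, the following holds on $\Omega$. Let $0<\epsilon\le(\log n)^{-3}$ and $M\ge100m/\epsilon$, and let $D$ be $\epsilon$-accurate. Then every t-PS vector satisfies
\[
d_w(h,\psi)\le CR_w(\epsilon+\sqrt\varphi),\qquad\text{where }\ \varphi=\frac{\sum_kw_k\mu_M(D_k)}{\sum_kw_k}
\]
is the fraction of pixels marked as dark. Moreover, fix such $\epsilon$ and $M$, a weight $w$, and $J\ge1$. With probability at least $1-n^{-1}-J^{-2}$, we have $d_w(h,\psi)\le CJR_w\epsilon$ for all $\epsilon$-accurate $D$.
\end{theorem}

\begin{proof}
Take $\rho=\epsilon/6$. By Lemma \ref{lem:geom}(a), $D_k$ contains every pixel within distance $\rho$ of $\cZ_k$. The pixel pitch $2\pi m/M$ is less than $\rho/2$, so each disc of radius $\rho$ has $\mu_M$-measure at least $c\epsilon^2/m^2$. Lemma \ref{lem:approx} therefore applies with $\nu_k=Cm^2\epsilon^{-2}\mu_M|_{D_k}$. Since $\int a_k^2d\nu_k\le Cm^2\mu_M(D_k)$, the first claim follows.

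For the second, note that $\mu_M(D_k)\le\mu_M\{a_k\le2\epsilon\}$. The latter quantity has expectation $1-e^{-4\epsilon^2/s_k}\le8\kappa\epsilon^2$. Apply Markov's inequality to its weighted average.
\end{proof}

\begin{remark}
The algorithm in \cite{MTW} ends by giving $TFh$ the measured amplitudes and projecting onto the range of $F$. For $w\equiv1$ and gain $g\equiv1$, this step preserves the error bound and fixes the scale, so that only a global phase remains. To see this, scale $h$ to be closest to $\psi$. If $y=|y|u$ with $|u|=1$ is an entry of $TFh$, and $z$ is the corresponding entry of $F\psi$, then $|\tilde au-z|\le\epsilon/4+2|y-z|$. On the dark pixels $|y-z|\le2\epsilon$, and elsewhere $y-z$ is an entry of $F(h-\psi)$.
\end{remark}

\subsection{Twofold oversampling}
If the detector records intensities and not just single bits, it does not have to be fine. The intensity $I_k=a_k^2$ is a trigonometric polynomial, determined by its values on $\TT_{2m-1}$. The whole data set then consists of fewer than $4Ln^2$ numbers.

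Suppose that each of these values is measured with error at most $\eta$. Let $\tilde I_k$ be the trigonometric interpolant of the measurements. Let $\tilde\cZ_k$ be the set of critical points of $\tilde I_k$ at which $\tilde I_k\le(\log n)^{-3}$ and both eigenvalues of the Hessian are at least $1/4$.

\begin{theorem}\label{thm:two}
Under Assumption \ref{ass} with $W=\TT$, the following holds on $\Omega$. For all $0\le\eta\le(\log n)^{-6}$ and all measurement errors bounded by $\eta$, every minimizer $h\neq0$ of
\[
\sum_kw_k\sum_{t\in\tilde\cZ_k}|F_kh(t)|^2\Big/N_w(h)
\]
satisfies $d_w(h,\psi)\le CR_w\,\eta\log^2m$.
\end{theorem}

\begin{proof}
The estimator does not depend on $\eta$, so we may assume $\eta>0$. Trigonometric interpolation in one variable has Lebesgue constant $O(\log m)$ \cite{Zygmund}. With Bernstein's inequality, this bounds $\tilde I_k-I_k$, its gradient and its Hessian by $\eta'=C\eta\log^2m\le C(\log n)^{-4}$. Writing $f=F_k\psi$, we have
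\begin{equation}\label{eq:hess}
\nabla I_k=2(Df)^Tf,\qquad D^2I_k=2(Df)^TDf+2\operatorname{Re}(\bar fD^2f).
\end{equation}

We first show that every detected point is very dark. Let $u\in\tilde\cZ_k$. Then $|f(u)|^2\le2(\log n)^{-3}$, so the last term in \eqref{eq:hess} is $O((\log n)^{-1/2})$. Hence $2(Df)^TDf\ge\frac18I$ at $u$, and the singular values of $Df(u)$ are at least $1/4$. Since $|\nabla I_k(u)|\le\eta'$, we get $a_k(u)\le2\eta'$. Also $|\tilde\cZ_k|\le16m^2$ by (B).

Next we show that every regular dark point is detected. Let $t\in\cZ_k$ and $\rho=9\eta'\le\ell^{-2}$. On the disc $|u-t|\le\rho$, formula \eqref{eq:hess} and Lemma \ref{lem:geom}(a) give
\[
D^2\tilde I_k\ge\big(2(\tfrac12-\ell\rho)^2-6\ell\rho-\eta'\big)I\ge\tfrac14I .
\]
Moreover $|\nabla\tilde I_k(t)|\le\eta'$. On the boundary circle, $\tilde I_k$ thus exceeds $\tilde I_k(t)$ by at least $\rho^2/8-\eta'\rho>0$. So $\tilde I_k$ has a minimum inside the disc, with value at most $\tilde I_k(t)\le\eta'$. This minimum belongs to $\tilde\cZ_k$.

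Now apply Lemma \ref{lem:approx}, with $\nu_k$ the counting measure on $\tilde\cZ_k$.
\end{proof}

\subsection{Optimality}
Slowly varying phases are a familiar obstruction in ptychography; see \cite{CF,IMP} for bounds that deteriorate with the field of view. In our model they show that the factor $n/m$ is necessary. We write $d$ for $d_w$ with $w\equiv1$.

\begin{proposition}\label{prop:lower}
Consider any algorithm that knows the lens and observes the amplitudes on all of $\TT$, with errors bounded by $\epsilon/4$. There are an object with $|\psi|\equiv1$ and admissible errors for which, with probability at least $1/3$, its output $h$ satisfies
\[
d(h,\psi)\ge c\min\Big\{1,\frac{\epsilon n}{m\sqrt{\log n}}\Big\}.
\]
For intensities with errors bounded by $\eta$, the same holds with the bound $c\min\{1,\eta n/(m\log n)\}$.
\end{proposition}

\begin{proof}
For $0<\alpha\le1$, let $\psi^0\equiv1$ and $\psi^1(p)=\exp(i\alpha\sin(2\pi p_1/n))$. The mean of $\psi^1$ is real and lies in $[0,1-\alpha^2/6]$, so $d(\psi^0,\psi^1)\ge\alpha/3$.

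On each window, $\psi^1$ differs from a unimodular constant by at most $2\pi\alpha m/n$. By \eqref{eq:sup}, with probability at least $1-1/n$, the amplitudes of the two objects differ everywhere by at most $C\alpha(m/n)\sqrt{\log n}$, and their intensities by at most $C\alpha(m/n)\log n$. Choose $\alpha$ to be a small multiple of the stated minimum. On this event, the exact data of $\psi^0$ are admissible noisy data for $\psi^1$. Since $d$ is a metric on lines, the output on these data is at distance at least $\alpha/6$ from one of the two objects. For one of them this happens with probability at least $1/3$.
\end{proof}

\subsection{Coarse detectors and localization}
On the detector $M=m$ of \cite{MTW}, the individual zeros are not resolved. At a larger overlap we can instead compute the t-PS form itself. Put
\[
E_k^\epsilon(h)=m^2\int_{\{a_k\le\epsilon\}}|F_kh|^2\,d\mu_M,\qquad\beta(y)=1-(1+y)e^{-y}.
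\]

\begin{lemma}\label{lem:schr}
For deterministic $h$, with $y_k=\epsilon^2/s_k$,
\begin{equation}\label{eq:schr}
\bar E_k^\epsilon(h):=\EE E_k^\epsilon(h)=y_ke^{-y_k}v_k(h)+\beta(y_k)\|h\|_{\Lambda_k}^2 .
\end{equation}
Let $0<\epsilon\le1$, $M\ge m$ and $L\ge(\log n/\epsilon)^A$. With probability at least $1-n^{-5}$, for all $P$, all $h$ and all $\epsilon'\in\{\epsilon/2,\epsilon,2\epsilon\}$,
\begin{equation}\label{eq:dev}
\Big|\sum_{k\in P}\big(E_k^{\epsilon'}(h)-\bar E_k^{\epsilon'}(h)\big)\Big|\le\frac{\epsilon^4L}{\log n}\|h\|_{\Lambda_P}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Decompose $h=\lambda_k\psi+h_k$ orthogonally on $\Lambda_k$. Then $F_kh_k(t)$ is independent of $F_k\psi(t)$, and $a_k(t)^2/s_k$ is a standard exponential variable. Hence
\[
\bar E_k^\epsilon(h)=(1-e^{-y_k})v_k(h)+\beta(y_k)\big(\|h\|_{\Lambda_k}^2-v_k(h)\big),
\]
which is \eqref{eq:schr}.

Put $\rho=L^{-1/8}<\epsilon/4$. Choose smooth radial functions $\theta_-\le\mathbf 1_{\{|g_0|\le\epsilon'\}}\le\theta_+$, with values in $[0,1]$ and Lipschitz constant $C/\rho$, that agree outside $\big||g_0|-\epsilon'\big|\le\rho$. The corresponding forms in Lemma \ref{lem:conc}, with $\chi\equiv1$, enclose $\sum_{k\in P}E_k^{\epsilon'}$. The coefficients in \eqref{eq:schr} are $C$-Lipschitz functions of the threshold, so the expectations of the two forms differ by at most $C\rho L\|h\|_{\Lambda_P}^2$. By Lemma \ref{lem:conc} and a union bound, the left side of \eqref{eq:dev} is at most $CL^{7/8}(\log n)^{A_0}\|h\|_{\Lambda_P}^2$ with the stated probability. This suffices if $A$ is large.
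\end{proof}

The sum of the forms \eqref{eq:schr} is a Schr\"odinger operator on the scan. Its kinetic term has strength of order $\epsilon^2$. Its potential has order $\epsilon^4$ and is lowest where the object is brightest. The two terms balance over the whole field of view when $\epsilon\asymp m/n$.

\begin{theorem}\label{thm:coarse}
In addition to Assumption \ref{ass}, let $W=\TT$, $M\ge m$, $0<\epsilon\le1$ and $L\ge(\log n/\epsilon)^A$. With probability at least $1-1/n$, the following hold.
\begin{enumerate}
\item[(a)] For every $\epsilon$-accurate $D$ and every weight $w$, each t-PS vector satisfies $d_w(h,\psi)\le CR_w\epsilon$.
\item[(b)] Suppose that $|\psi|=1/2$ on $U=\{p:\ n/2\le p_1<n\}$ and $|\psi|=1$ elsewhere. For the noiseless sets $D_k=\{a_k\le\epsilon\}$ and $w\equiv1$, each t-PS vector satisfies
\[
\frac{\|h\|_U^2}{\|h\|^2}\le C\Big(\frac{m^2}{\epsilon^2n^2}+\frac1{\log n}\Big).
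\]
In particular, $d(h,\psi)\ge2/5$ once $\epsilon n/m$ exceeds a constant.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume $\Omega_0$ and \eqref{eq:dev}. For (a), sum \eqref{eq:schr} and \eqref{eq:dev} over the patches with the weights $w_P$. Using $\beta(y)\le y^2/2$, we obtain
\[
E_{D,w}(h)\ge c\epsilon^2\sum_kw_kv_k(h)-C\epsilon^4L\|h\|_w^2,\qquad E_{D,w}(\psi)\le C\epsilon^4L\|\psi\|_w^2 .
\]
Minimality and \eqref{eq:norm} give $\sum_kw_kv_k(h)\le C\epsilon^2L\|h\|_w^2$. Now apply Lemma \ref{lem:graph}.

For (b), we may assume $n\ge8m$, since otherwise the bound is trivial. All frames have $\beta(y_k)\ge\beta(\epsilon^2)$. Each pixel of $U$ belongs to a run of $m/2$ consecutive columns of $U$, and at least $L/2$ windows through the pixel span this run. These windows have $s_k\le5/8$, and hence $\beta(y_k)\ge\beta(\epsilon^2)+c\epsilon^4$. Therefore
\[
\sum_k\bar E_k^\epsilon(h)\ge\beta(\epsilon^2)L\|h\|^2+c\epsilon^4L\|h\|_U^2 .
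\]
Let $h_0(p)=\psi(p)\max\{0,1-8|p_1-n/4|/n\}$ for $0\le p_1<n$. Every window that meets the support of $h_0$ has $s_k=1$ and $v_k(h_0)\le Cm^4/n^2$. Since $\|h_0\|^2\ge cn^2$ and $Km^2=Ln^2$,
\[
\sum_k\bar E_k^\epsilon(h_0)\le\big(\beta(\epsilon^2)+C\epsilon^2m^2/n^2\big)L\|h_0\|^2 .
\]
On $\Omega_0$, the ratio $N_w(\cdot)/(L\|\cdot\|^2)$ is within $1/\log n$ of $1$. Comparing the Rayleigh quotients of $h$ and $h_0$ by means of \eqref{eq:dev}, we get
\[
c\epsilon^4\,\frac{\|h\|_U^2}{\|h\|^2}\le C\epsilon^2\frac{m^2}{n^2}+\frac{C\epsilon^4}{\log n}.
\]
Finally, $d(h,\psi)\ge\|\psi\|_U/\|\psi\|-\|h\|_U/\|h\|$, and $\|\psi\|_U/\|\psi\|=1/\sqrt5>2/5$.
\end{proof}

\begin{remark}
Part (b) concerns the eigenvector itself. We do not determine whether the final amplitude correction repairs a localized eigenvector. Part (a) shows that the local weights avoid the problem: they recover every window up to a scalar with error $C\epsilon$, where $C$ does not depend on $n/m$.
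\end{remark}

\section{Conclusions}\label{sec:concl}

For one known Gaussian lens, a periodic raster scan with polylogarithmic overlap, and a fixed bounded object without large nearly opaque regions, the dark points turn ptychography into a stable linear problem. On a fine detector, and at small noise levels, t-PS attains the minimax error for bounded noise up to a factor $\sqrt{\log n}$. It does so from one bit per pixel and tolerates unknown gains. With twofold oversampling, the minima of the interpolated intensities give the minimax error up to a factor $\log^3n$.

Several questions remain. First, we have not optimized the exponent $A$, and our proof does not give stability at bounded overlap. Second, our lens has independent entries, whereas the lens designed in \cite{MTW} is band limited, and an experimental lens is usually known only approximately. Third, the event $\Omega$ depends on the object, and we do not prove that one lens serves all objects simultaneously. Last, our bounds are for worst-case noise. For independent photon noise one expects a much weaker dependence on the field of view.

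\end{document}
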